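# A Short Proof That Belief Propagation Is Asymptotically Equivalent to MAP Estimation for Sparse Linear Systems with Growing Degrees

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This paper gives a short proof of the theorem of Wang and Guo that belief propagation (BP) and maximum *a posteriori* (MAP) estimation produce asymptotically the same posterior marginals in a large sparse linear system with Gaussian noise, each symbol seeing an equivalent scalar Gaussian channel. The inputs are i.i.d. with finite variance, and the Guo–Verdú fixed-point equation is assumed to have a unique solution. The matrix is locally tree-like, with small entries and asymptotically constant row and column energies. The proof does not expand log-likelihood ratios or apply a limit theorem at the symbol nodes. One Fisher information inequality shows instead that the observations of a symbol are close in total variation to a scalar Gaussian channel plus independent data. The ensembles of Wang and Guo are covered whenever the symbol degrees diverge in probability. Their paper also asserts the result for bounded symbol degrees, and a counterexample shows that this extension is false as stated.**

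## I. Introduction

Suppose a vector of independent symbols is multiplied by a known matrix and observed in Gaussian noise, as in code-division multiple access (CDMA). Exact marginal posteriors are in general expensive to compute. If the matrix is sparse, belief propagation (BP) computes the posterior of each symbol given a finite neighborhood in the factor graph. The question is whether the remaining observations matter.

Using the replica method, Tanaka [1] and Guo and Verdú [2] predicted that each symbol effectively passes through a scalar Gaussian channel whose efficiency solves a fixed-point equation. Montanari and Tse [3] justified the prediction for binary symbols, sparse spreading and small loads. Wang and Guo [4] treated general inputs and showed that BP and MAP posteriors agree when the fixed point is unique. Further treatments and extensions of the sparse limit appear in [5]–[8]. Dense Gaussian matrices are handled by other methods in [9], [10].

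The hard step in the sparse analysis is at a symbol node. The interference in each chip is nearly Gaussian, but the number of chips grows, so the approximation errors could accumulate. In [4] this is addressed with a local Edgeworth expansion, scaling laws for the means and covariances of log-likelihood ratios, and a vector central limit theorem. To our knowledge, the later analyses of exact BP also expand the messages and then apply a central limit theorem to their sum.

Here that step is a single inequality, Lemma 3. It measures non-Gaussianity by relative Fisher information. Because the score errors of different chips are independent and centered, their effect is an *average* over chips, and no rate of convergence is needed. One induction then handles relaxed, classical and genie-aided BP together, and it carries only one number per edge, a mean-square error. The input alphabet plays no role. The symmetry, higher-moment and balanced-degree assumptions of [4] are not used.

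Several ingredients are borrowed. Relaxed BP and the genie-aided sandwich are taken from [4], and hypotheses on row and column energies appear in [7]. The convergence of Fisher information under Gaussian smoothing is familiar from Barron [11]. Inequality (8) below is a form of Shimizu's inequality [12], [13]. The interpolation path of Section VI is the one used in [10]. The contribution is to apply (8) along the spreading sequence, conditionally on all orthogonal directions.

We prove Theorems 1–7 of [4] under the hypothesis that the symbol degrees diverge in probability. This hypothesis is made in [4, Sec. IV-B] and later declared unnecessary. Appendix B shows that Theorems 1 and 4 of [4] are false without it.

The paper is organized as follows. Section II sets up the model and Section III states the results. Section IV derives the iterative formula, and Section V deduces the equivalence of BP and MAP. Section VI computes the mutual information, and Section VII concludes.

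## II. Model and Formulation

### A. Linear System

Let
$$\boldsymbol Y=\boldsymbol W+\boldsymbol N,\qquad \boldsymbol W=\boldsymbol B\boldsymbol U,\qquad U_k=A_kX_k, \tag{1}$$
where $\boldsymbol B=(b_{lk})$ is $L\times K$ and $\boldsymbol N$ is standard Gaussian. The receiver knows $\boldsymbol B$ and, for each symbol, side information $Q_k$ which includes the amplitude $A_k$. In [4], $Q_k=A_k$. The extra generality is needed only in Section VI.

The pairs $(X_k,Q_k)$ are i.i.d. copies of $(X,Q)$, and are independent of $\boldsymbol B$ and $\boldsymbol N$, which are independent of each other. We assume that $X$ and $U=AX$ have finite variance and, to avoid trivialities, that $U$ is not a function of $Q$. The letter $N$ denotes an independent standard Gaussian variable, with density $\varphi$ and distribution function $\Phi$.

### B. Factor Graph

Symbol $k$ and chip $l$ are adjacent if $b_{lk}\ne0$, and $\partial k$, $\partial l$ denote neighborhoods. The *energy* of symbol $k$ is $\sum_j b_{jk}^2$, and that of chip $l$ is $\sum_i b_{li}^2$.

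### C. The Limiting Ensemble

Consider any sequence of random matrices with $K/L\to\beta\in(0,\infty)$. Let $k$ be a uniformly chosen symbol and $l$ a uniformly chosen chip. In a permutation-invariant ensemble they may be any fixed indices. We assume:

- **(R1)** The energies of $k$ and $l$ converge in mean to $1$ and $\beta$ respectively.
- **(R2)** $\max_j|b_{jk}|\to0$ and $\max_i|b_{li}|\to0$ in probability.
- **(R3)** The balls of any fixed radius about $k$ and $l$ are trees with probability tending to one.

Condition (R3) is the no-short-cycle condition in the form used in [4, Sec. IV-B]. Appendix A verifies (R1) and (R2) for the ensembles of [4] with diverging symbol degrees. Since the sequence is arbitrary, a diagonal argument also covers the limit in which the size grows first and the degrees afterwards.

All posteriors and mean-square errors are computed for fixed $\boldsymbol B$. In the theorems, the outer expectation also averages over $\boldsymbol B$ and the chosen node.

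### D. The MMSE

Write $\mathcal E(h\mid O)=\mathsf E(h-\mathsf E[h\mid O])^2$ for the minimum mean-square error (MMSE). For square-integrable $h=h(X,Q)$, put
$$\mathcal E_h(\gamma)=\mathcal E(h\mid Q,\sqrt\gamma\,U+N).$$

**Lemma 1.** *If the total variation distance between the laws of $(X,Q,O_n)$ and $(X,Q,O_n')$ tends to zero, then $\mathcal E(h\mid O_n)-\mathcal E(h\mid O_n')\to0$.*

*Proof:* If $|h|\le c$, each MMSE is an infimum of expectations of functions with values in $[0,4c^2]$, so the difference is at most $4c^2$ times the distance. In general, truncate $h$. Replacing $h$ by $h'$ changes the square root of any MMSE by at most $\|h-h'\|_2$. ∎

In particular, the nonincreasing function $\mathcal E_h$ is continuous on $(0,\infty)$.

### E. Three Versions of BP

A message $F_{i\to j}$ is an observation of symbol $i$, gathered on the side of $i$ away from chip $j$. Initially $F_{i\to j}=Q_i$, or $F_{i\to j}=(Q_i,X_i)$ if a genie helps. One iteration forms
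$$\hat U_{i\to j}=\mathsf E[U_i\mid F_{i\to j}],\qquad \tilde Y_j=Y_j-\sum_{i\in\partial j\setminus k}b_{ji}\hat U_{i\to j},\qquad V_{k\to l}=\sum_{j\in\partial k\setminus l}s_j\tilde Y_j. \tag{2}$$
Here $\boldsymbol s$ is obtained from $\boldsymbol b=(b_{jk})_{j\in\partial k\setminus l}$ by zeroing the entries of chips with energy above $2\beta$ and normalizing to unit length. If nothing remains, $\boldsymbol s=0$. The new message $F_{k\to l}$ is one of the following.

- *Relaxed BP* keeps only $(Q_k,V_{k\to l})$. Apart from the cutoff and normalization, this is the successive canceler of [4].
- *Classical BP* keeps $Q_k$, and all the $Y_j$ and $F_{i\to j}$ used in (2).
- *Genie-aided BP* is classical BP with the genie's initialization.

For the final decision no chip is omitted, and we write $l=\emptyset$. Let $V_k^{(t)}$ be the resulting statistic of relaxed BP after $t$ iterations.

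Conditional expectations in (2) are computed on the computation tree, where each visit to a node has fresh independent variables. This is the true model whenever the relevant ball is a tree. In that case the usual sum-product algorithm returns the posterior given $\boldsymbol Y^{(t)}$, the chips within distance $2t$ of the root [14].

## III. Main Results

Throughout this section, assume (R1)–(R3), and assume that
$$\eta=\Psi(\eta),\qquad \Psi(x)=\frac1{1+\beta\,\mathcal E_U(x)}, \tag{3}$$
has a unique solution $\eta$. Note that $0<\eta<1$. Conditioning on all the $Q_i$ is implicit. The symbol $\operatorname{Lim}$ means $\limsup$ along the sequence of systems, followed by $t\to\infty$.

### A. MMSE and Mutual Information

**Theorem 1** (cf. [4, Thms. 1, 2]). *For every square-integrable $h$,*
$$\mathsf E\,\mathcal E\big(h(X_k,Q_k)\mid\boldsymbol Y\big)\to\mathcal E_h(\eta),\qquad \mathsf E\,\mathcal E(W_l\mid \boldsymbol Y)\to1-\eta .$$

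**Theorem 2** (cf. [4, Thm. 3]). *With $Q_k=A_k$,*
$$\frac1K I(\boldsymbol X;\boldsymbol Y\mid \boldsymbol A,\boldsymbol B)\to I(X;\sqrt\eta\,AX+N\mid A)+\frac{\eta-1-\log\eta}{2\beta}.$$

The argument in [4] for this formula assumes uniqueness at every signal-to-noise ratio (SNR). We need it only for (3).

### B. Optimality of Belief Propagation

**Theorem 3** (cf. [4, Thms. 4, 5]). *For every Borel set $C$,*
$$\operatorname{Lim}\mathsf E\big|\mathsf P(X_k\in C\mid\boldsymbol Y^{(t)})-\mathsf P(X_k\in C\mid\boldsymbol Y)\big|=0.$$
*Moreover,*
$$\operatorname{Lim}\mathsf E\sup_w\big|\mathsf P(W_l\le w\mid\boldsymbol Y^{(t)})-\mathsf P(W_l\le w\mid\boldsymbol Y)\big|=0 .$$

Singletons $C$, and jumps of the distribution functions, give the statements of [4] about probability mass functions.

### C. Equivalent Scalar Gaussian Channels

Let $\pi(\cdot\mid q,y)$ be the posterior of $X$ given $Q=q$ and $U+N/\sqrt\eta=y$. Using the messages of relaxed BP after $t$ iterations, put
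$$\tilde W_l=Y_l-\eta\Big(Y_l-\sum_{i\in\partial l}b_{li}\hat U_{i\to l}\Big).$$

**Theorem 4** (cf. [4, Thms. 6, 7]). *Let $\mathcal H$ be either $\boldsymbol Y^{(t)}$ or $\boldsymbol Y$. For every Borel set $C$,*
$$\operatorname{Lim}\mathsf E\big|\mathsf P(X_k\in C\mid\mathcal H)-\pi(C\mid Q_k,V_k^{(t)})\big|=0.$$
*Moreover,*
$$\operatorname{Lim}\mathsf E\sup_w\Big|\mathsf P(W_l\le w\mid\mathcal H)-\Phi\Big(\frac{w-\tilde W_l}{\sqrt{1-\eta}}\Big)\Big|=0 .$$

The last Gaussian law is the posterior of $W\sim\mathcal N(0,\beta\mathcal E_U(\eta))$ given $W+N=\tilde W_l/(1-\eta)$, which is the chip channel of [4]. As $W_l$ may be discrete, the comparison is made through distribution functions. Theorem 3 follows from Theorem 4 by the triangle inequality.

## IV. BP and the Iterative Formula

Let $M$ be a centered interference with finite variance, let $F$ be an observation, and let $Z=M+N$. If $\mu$ is the conditional law of $M$ given $F$, then $Z$ has the smooth positive conditional density $f=\mu*\varphi$. Differentiating under the integral gives
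$$-f'(Z)/f(Z)=\mathsf E[N\mid Z,F]. \tag{4}$$
The Fisher information relative to $\mathcal N(0,1/\theta)$ is therefore
$$\Delta=\mathsf E\big(\mathsf E[N\mid Z,F]-\theta Z\big)^2 .$$
By Jensen's inequality, for $0<\theta\le1$,
$$\Delta\le\mathsf E(N-\theta Z)^2\le1+\mathsf EM^2. \tag{5}$$

### A. The Chip Node

We use the weak law of large numbers in the following form. Let $\zeta_i\ge0$ be independent variables from a fixed uniformly integrable family. Let the weights $w_i\ge0$ have bounded sum, with $\max_i w_i\to0$. Then, for each $\epsilon>0$,
$$\mathsf E\Big|\sum_i w_i(\zeta_i-\mathsf E\zeta_i)\Big|\to0,\qquad \sum_i w_i\,\mathsf E[\zeta_i;\,w_i\zeta_i>\epsilon]\to0. \tag{6}$$
Both follow by truncating $\zeta_i$ at a fixed level, with a variance bound for the first.

**Lemma 2.** *Let $(U_i,F_i)$ be independent pairs, each $U_i$ distributed as $U$. Put $F=(F_i)$ and $M=\sum_i b_i(U_i-\mathsf E[U_i\mid F_i])$. Suppose that, along a sequence, $\sum_i b_i^2$ is bounded, $\max_i|b_i|\to0$ and $\mathsf EM^2\to v$. Then $\mu\to\mathcal N(0,v)$ weakly in probability, and $\Delta\to0$ for $\theta=1/(1+v)$.*

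*Proof:* Given $F$, the variables $\xi_i=U_i-\mathsf E[U_i\mid F_i]$ are independent and centered. Both $\xi_i^2$ and $\mathsf E[\xi_i^2\mid F_i]$ are at most $2U_i^2+2\mathsf E[U_i^2\mid F_i]$, so they are uniformly integrable. By (6), the conditional variance of $M$ tends to $v$ and the conditional Lindeberg sums tend to zero, in probability. Lindeberg's central limit theorem gives the first claim.

Next, $J(\mu)=\int f'^2/f$ is bounded by $1$ and weakly continuous in $\mu$. Indeed, Cauchy–Schwarz gives
$$\frac{f'(z)^2}{f(z)}\le\int(z-m)^2\varphi(z-m)\,\mu(dm).$$
Both sides converge pointwise when $\mu$ converges weakly, and the right side always has integral $1$. The generalized dominated convergence theorem therefore applies. Hence $\mathsf EJ(\mu)\to J(\mathcal N(0,v))=\theta$. By (4) and $\mathsf E[NZ]=1$,
$$\Delta=\mathsf EJ(\mu)-2\theta+\theta^2(1+\mathsf EM^2)\to0. \qquad ∎$$

### B. The Symbol Node

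**Lemma 3.** *Let $(M_j,F_j,N_j)$ be finitely many independent triples as above, independent of $(X,Q)$. Put $Z_j=M_j+N_j$, and let $\Delta_j$ be defined with a common $\theta>0$. Let $\tilde{\boldsymbol Y}=\boldsymbol bU+\boldsymbol Z$. Let $\boldsymbol s$ be a unit vector, and let $\perp$ denote projection onto its orthogonal complement. Then the laws of*
$$(X,\,Q,\,\boldsymbol s^\top\tilde{\boldsymbol Y},\,\tilde{\boldsymbol Y}_\perp,\,\boldsymbol F)\quad\text{and}\quad(X,\,Q,\,U+N/\sqrt\theta,\,\boldsymbol Z_\perp,\,\boldsymbol F)$$
*are within total variation distance*
$$\|\boldsymbol b-\boldsymbol s\|\,\mathsf E|U|+\Big(\frac{\pi}{2\theta}\sum_j s_j^2\Delta_j\Big)^{1/2}. \tag{7}$$

In the second law, $(\boldsymbol Z_\perp,\boldsymbol F)$ is independent of everything else, so only the scalar Gaussian channel is informative.

*Proof:* Replacing $\boldsymbol b$ by $\boldsymbol s$ shifts the standard Gaussian vector $(N_j)$ by $(\boldsymbol b-\boldsymbol s)U$. This costs at most the first term of (7), so assume $\boldsymbol b=\boldsymbol s$. Then $\tilde{\boldsymbol Y}_\perp=\boldsymbol Z_\perp$ and $\boldsymbol s^\top\tilde{\boldsymbol Y}=U+T$, where $T=\boldsymbol s^\top\boldsymbol Z$. It suffices to compare the conditional density $p$ of $T$ given $(\boldsymbol Z_\perp,\boldsymbol F)$ with the density $q$ of $\mathcal N(0,1/\theta)$.

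Every positive $C^1$ density $p$ satisfies
$$\frac12\int|p-q|\le\sqrt{\frac\pi{2\theta}}\int|p'(\tau)+\theta\tau p(\tau)|\,d\tau. \tag{8}$$
To see this, put $r=p/q$, so that $r'q=p'+\theta\tau p$. For $u\ge0$ we have $\int_u^\infty q\le\sqrt{\pi/2\theta}\,q(u)$, because $q(u+x)\le q(u)e^{-\theta x^2/2}$ for $x\ge0$. Integrating $r'$ from $0$ on each half-line and using Fubini's theorem gives $\int|p-r(0)q|\le\sqrt{\pi/2\theta}\int|r'|q$. Since $|1-r(0)|\le\int|p-r(0)q|$, (8) follows.

In our case $p(\tau)\propto\prod_j f_j\big(\tau s_j+(\boldsymbol Z_\perp)_j\big)$. By (4),
$$\frac{p'(T)}{p(T)}+\theta T=-\sum_j s_j\big(\mathsf E[N_j\mid Z_j,F_j]-\theta Z_j\big).$$
The summands are independent and centered, with variances $s_j^2\Delta_j$. The expectation of the integral on the right of (8) is the mean absolute value of this sum, which is at most $(\sum_j s_j^2\Delta_j)^{1/2}$. ∎

### C. The Iteration

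Put $m_0=\mathcal E_U(0)$ without the genie and $m_0=0$ with it, and define
$$\eta_t=\frac1{1+\beta m_{t-1}},\qquad m_t=\mathcal E_U(\eta_t).$$

**Proposition 1.** *Assume (R1) and (R2), but not uniqueness in (3). Fix $t\ge1$ and any of the three versions of BP. After $t$ iterations on the computation tree, the following hold in probability over $\boldsymbol B$ and the chosen node, with (a) and (b) uniform in $j\in\partial k\cup\{\emptyset\}$.*

*(a) The law of $(X_k,Q_k,V_{k\to j})$ converges in total variation to that of $(X,Q,U+N/\sqrt{\eta_t})$.*

*(b) $\mathcal E(h(X_k,Q_k)\mid F_{k\to j})\to\mathcal E_h(\eta_t)$ for every square-integrable $h$.*

*(c) $\sum_i b_{li}^2\,\mathcal E(U_i\mid F_{i\to l})\to\beta m_t$.*

*Proof:* Let $\alpha_i=\max_j|\mathcal E(U_i\mid F_{i\to j})-m_t|$, which is at most $\mathsf EU^2$. If $\alpha_k\to0$ in probability, then by (R1),
$$\mathsf E\sum_i b_{li}^2\alpha_i=\frac KL\,\mathsf E\Big[\alpha_k\sum_j b_{jk}^2\Big]\to0. \tag{9}$$
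So (b) implies (c). Also (c) holds at $t=0$. It remains to derive (a) and (b) at time $t$ from (c) at time $t-1$.

In (2) we have $\tilde Y_j=b_{jk}U_k+M_{j\to k}+N_j$, where $M_{j\to k}=\sum_{i\in\partial j\setminus k}b_{ji}(U_i-\hat U_{i\to j})$. At the random chip $l$, (c) and (R2) give $\mathsf EM_{l\to i}^2\to\beta m_{t-1}$, uniformly in the omitted symbol $i$. Lemma 2 holds along arbitrary sequences, hence also in probability. With $\theta=\eta_t$, it gives $\max_i\Delta_{l\to i}\to0$.

Let $\delta_l$ be this maximum if chip $l$ has energy at most $2\beta$, and let $\delta_l=1$ otherwise. Then $\delta_l\to0$ in probability, and $\delta_l\le1+2\beta\,\mathsf EU^2$ by (5). The computation (9), with rows and columns exchanged, gives $\sum_j b_{jk}^2\delta_j\to0$.

This sum bounds the energy of symbol $k$ removed by the cutoff. With (R1) and (R2), it follows that both $\|\boldsymbol b-\boldsymbol s\|$ and $\sum_j s_j^2\Delta_{j\to k}$ tend to zero, uniformly in the omitted chip. Lemma 3 now gives (a). The new message is either $(Q_k,\boldsymbol s^\top\tilde{\boldsymbol Y})$ or is equivalent to $(Q_k,\boldsymbol s^\top\tilde{\boldsymbol Y},\tilde{\boldsymbol Y}_\perp,\boldsymbol F)$. In both cases Lemmas 3 and 1 give (b). ∎

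## V. The Equivalence of BP and MAP

Write $\underline\eta_t$ and $\overline\eta_t$ for the efficiencies without and with the genie. Both obey $\eta_{t+1}=\Psi(\eta_t)$, starting from $\underline\eta_1=\Psi(0)>0$ and $\overline\eta_1=1$. Since $\Psi$ is nondecreasing and continuous, both converge monotonically to fixed points, hence to $\eta$.

By (R3), we may restrict to matrices for which the ball of radius $2t+1$ about the root is a tree. The other matrices contribute $o(1)$ to the bounded quantities in Theorems 1 and 4. Let $\mathcal G$ consist of $\boldsymbol Y$ and the symbols revealed by the genie, which are those at distance $2t$ from a symbol root or $2t+1$ from a chip root. They separate the root from all farther chips, so the posterior given $\mathcal G$ is that of genie-aided BP.

For any square-integrable target $h$ and $\mathcal H$-measurable estimate $g$, orthogonality gives
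$$0\le\mathsf E\big(\mathsf E[h\mid\mathcal H]-g\big)^2=\mathsf E(h-g)^2-\mathcal E(h\mid\mathcal H)\le\mathsf E(h-g)^2-\mathcal E(h\mid\mathcal G). \tag{10}$$
This is valid for $\mathcal H=\boldsymbol Y^{(t)}$, $\boldsymbol Y$ or $\mathcal G$.

*Symbols.* Take $h=h(X_k,Q_k)$ bounded, and let $g=\int h(x,Q_k)\,\pi(dx\mid Q_k,V_k^{(t)})$. The law of $(X,Q,U+N/\sqrt x)$ is continuous in $x>0$ in total variation. So Proposition 1(a) for relaxed BP shows that $\mathsf E(h-g)^2$ tends to $\mathcal E_h(\eta)$ in the iterated limit. By Proposition 1(b), $\mathcal E(h\mid\mathcal G)\to\mathcal E_h(\overline\eta_t)$, which has the same limit as $t\to\infty$.

The right side of (10) therefore vanishes. For indicator functions this is the symbol part of Theorem 4. It also gives the symbol part of Theorem 1, first for bounded $h$ and then in general by truncation as in Lemma 1.

*Chips.* Let $Z=Y_l-\sum_i b_{li}\hat U_{i\to l}=M+N_l$ for relaxed BP, and define $Z'=M'+N_l$ likewise for genie-aided BP. Since $W_l-\tilde W_l=\eta M-(1-\eta)N_l$, Proposition 1(c) shows that the mean-square error of $\tilde W_l$ has the iterated limit
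$$\eta^2\beta\,\mathcal E_U(\eta)+(1-\eta)^2=1-\eta .$$

Put $\theta=\overline\eta_{t+1}<1$ and $\tilde W_l'=Y_l-\theta Z'$. By Proposition 1(c), Lemma 2 applies to $M'$ with $v=1/\theta-1$. As $W_l=Y_l-N_l$, it shows that $\mathsf E[W_l\mid\mathcal G]-\tilde W'_l\to0$ in mean square, and hence that $\mathcal E(W_l\mid\mathcal G)\to1-\theta$. Now (10), with $h=W_l$ and $g=\tilde W_l$, gives the chip part of Theorem 1. With $\mathcal H=\mathcal G$, it also gives $\tilde W'_l-\tilde W_l\to0$ in probability in the iterated limit.

Finally, the law of $M'$ given $\mathcal G$ is proportional to $\varphi(Z'-m)\,\mu(dm)$. This law is jointly weakly continuous in $(\mu,Z')$, and for $\mu=\mathcal N(0,v)$ it equals $\mathcal N((1-\theta)Z',1-\theta)$. The variable $Z'$ is tight, and weak convergence to a continuous law implies uniform convergence of distribution functions. By Lemma 2, the distribution function of $W_l$ given $\mathcal G$ is thus uniformly close to that of $\mathcal N(\tilde W'_l,1-\theta)$. In the iterated limit it is uniformly close to that of $\mathcal N(\tilde W_l,1-\eta)$.

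The latter law is $\mathcal H$-measurable. Taking conditional expectations given $\mathcal H$ cannot increase the expected distance from it, by Jensen's inequality. This completes the proof of Theorems 1, 3 and 4. ∎

## VI. Relationship to the I-MMSE Formula

For a square-integrable vector $\boldsymbol\xi$, the I-MMSE formula [15] states that
$$\frac{d}{d\gamma}I(\boldsymbol\xi;\sqrt\gamma\,\boldsymbol\xi+\boldsymbol N)=\frac12\,\mathsf E\big\|\boldsymbol\xi-\mathsf E[\boldsymbol\xi\mid\sqrt\gamma\,\boldsymbol\xi+\boldsymbol N]\big\|^2 .$$
We integrate it along a path on which uniqueness is preserved.

*Proof of Theorem 2:* Put $v=\beta\mathcal E_U(\eta)$ and $\psi_\gamma(y)=\gamma/(1+\gamma y)$. Let $r(\gamma)=\eta-\psi_\gamma(v)$, which decreases from $\eta$ to $0$ on $[0,1]$. Suppose the receiver observes $\sqrt\gamma\,\boldsymbol W+\boldsymbol N$ and, as side information, $\sqrt{r(\gamma)}\,\boldsymbol U+\boldsymbol N'$ with independent noise. For $0<\gamma<1$ this is an instance of (1).

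The SNRs of independent Gaussian observations add. So $x$ solves the fixed-point equation of this system exactly when $\rho=r(\gamma)+\gamma x$ solves
$$\rho-\eta=\psi_\gamma\big(\beta\mathcal E_U(\rho)\big)-\psi_\gamma(v). \tag{11}$$
One solution is $\rho=\eta$, that is, $x=1/(1+\gamma v)$.

The quantity $|\psi_\gamma(y)-\psi_\gamma(v)|=|y-v|\,\psi_\gamma(y)\psi_\gamma(v)$ increases with $\gamma$. Hence the right side of (11) is at most $|\Psi(\rho)-\eta|$ in absolute value. By uniqueness in (3), $\Psi(\rho)-\rho$ is positive for $\rho<\eta$ and negative for $\rho>\eta$. As $\Psi$ is nondecreasing, $|\Psi(\rho)-\eta|<|\rho-\eta|$ for $\rho\ne\eta$. Thus (11) has no other solution.

By Theorem 1, the MMSEs of $U_k$ and $W_l$ in this system tend to $v/\beta$ and $v/(1+\gamma v)$. Let $i(\gamma)$ be the mutual information per symbol between $\boldsymbol X$ and both observations, given $\boldsymbol A$ and $\boldsymbol B$. Apply the I-MMSE formula to each observation conditionally on the other. The two partial derivatives are bounded, and are continuous at positive SNRs by the argument of Lemma 1. Therefore
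$$i'(\gamma)\to\frac v{2\beta}\Big(\frac1{1+\gamma v}+r'(\gamma)\Big),$$
and dominated convergence gives
$$i(1)-i(0)\to\frac{\log(1+v)-\eta v}{2\beta}=\frac{\eta-1-\log\eta}{2\beta}.$$
Since $i(0)=I(X;\sqrt\eta\,AX+N\mid A)$, the theorem follows. ∎

## VII. Conclusion

Under (R1)–(R3) and uniqueness of the fixed point, the equivalence of BP and MAP follows from Lindeberg's theorem at the chips, one Fisher information inequality at the symbols, and orthogonality. Only second moments are needed. Growth of the symbol degrees is essential, because it makes the interference in a chip Gaussian.

## Appendix A: The Ensembles of Wang and Guo

In [4], $b_{lk}=S_{lk}/\sqrt{\Lambda_k}$ on the edges of a random graph. The $S_{lk}$ are i.i.d. with $\mathsf ES^2=1$, and $\Lambda_k$ is the symbol degree. The chip degrees satisfy $\Gamma_l/\bar\Gamma\to1$ in probability, where $\bar\Gamma$ is their average, and (R3) is assumed. We also assume $\Lambda_k\to\infty$ in probability.

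For columns, (R1) and (R2) follow from (6) with weights $1/\Lambda_k$. For rows, put $R_l=\sum_{i\in\partial l}\Lambda_i^{-1}$ and $R_l'=\sum_{i\in\partial l}\Lambda_i^{-2}$. Their averages over all chips are
$$\bar R=\frac1L\#\{i:\Lambda_i>0\}\to\beta,\qquad \bar R'=\frac1L\sum_{i:\Lambda_i>0}\Lambda_i^{-1}\to0,$$
in mean. In particular $\max_{i\in\partial l}\Lambda_i^{-1}\to0$ in probability. Moreover, $R_l\to\beta$ in probability in each model of [4].

- *Edge sockets matched by a uniform permutation.* Given the degrees, $R_l$ is a sum of $\Gamma_l$ draws without replacement. Its mean is $(\Gamma_l/\bar\Gamma)\bar R$ and its variance is at most $(\Gamma_l/\bar\Gamma)\bar R'$. Parallel edges are short cycles, and merging them does not affect the limit.
- *The Poisson ensembles C2 and C3.* Given the symbol degrees, the edges at chip $l$ are present independently with probabilities $\Lambda_i/L$. The mean is $\bar R$ and the variance is at most $\bar R'$.
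- *Ensemble C1, taken uniform over simple graphs with equal chip degrees.* Fix the edges of all chips except $l$ and $l'$, and the symbol degrees. The symbols adjacent to exactly one of the two chips are split uniformly into halves. The resulting signs are centered and negatively correlated, so $\mathsf E(R_l-R_{l'})^2\le2\,\mathsf E\bar R'\to0$. Now average over $l'$.

Given the graph, (6) with weights $1/\Lambda_i$ shows that the energy of chip $l$ tends to $\beta$, and its largest entry to zero, in probability. The energy is nonnegative and its mean tends to $\beta$, so it also converges in mean.

## Appendix B: Bounded Symbol Degrees

**Proposition 2.** *There is an ensemble of type C2 in [4], chip-semi-regular, with balanced symbol degrees and no short cycles, for which (3) has a unique solution but Theorems 1 and 4 of [4] fail.*

*Proof:* Let $X$ and $S$ be uniform on $\{\pm1\}$, and let $A=a$. Independently, each symbol is *wide*, with degree $\lambda$, with probability $4/\beta$, and otherwise has degree one. Let $\lambda\to\infty$ slowly, say $\lambda=\lceil\log\log L\rceil$. The chip degrees concentrate around $4\lambda$, so the structural conditions hold. There are $K_1\sim4L$ wide symbols. We choose $a$ large, and then $\beta$ large.

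Write $\operatorname{mmse}(x)=\mathcal E(X\mid\sqrt xX+N)$. Its derivative is minus the mean squared posterior variance [16], and so lies in $[-1,0]$. In particular $\operatorname{mmse}(x)\ge1-x$.

*The fixed point is unique.* With $x=a^2\eta$, equation (3) reads $x/a^2+\beta x\operatorname{mmse}(x)=1$. Every solution has $x\le a^2$, and hence $x\le1/(\beta\operatorname{mmse}(a^2))\le1/2$ for large $\beta$. The left side is strictly increasing on $[0,1/2]$, so the solution is unique. It satisfies $x\le2/\beta$, so the predicted MMSE is at least $1-2/\beta$.

*BP fails on wide symbols.* Reveal all symbols of degree one, which can only help. The remaining system has load $4$ and satisfies (R1)–(R3). Proposition 1 applies, and $x_t=a^2\eta_t$ obeys $x_{t+1}\le1/(4\operatorname{mmse}(x_t))$ with $x_0=0$. By induction $x_t\le1/2$. So for every $t$, a wide symbol has MMSE at least $1/2-o(1)$ given $\boldsymbol Y^{(t)}$.

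*MAP succeeds on wide symbols.* Let $\langle y\rangle$ be the distance from $y$ to $a\mathbb Z$. Symbols of degree one contribute only multiples of $a$ to a chip. Let $\boldsymbol W(\boldsymbol x)$ be the contribution of the wide symbols when they equal $\boldsymbol x$. Decode to any $\boldsymbol x$ with $\sum_l\langle Y_l-W_l(\boldsymbol x)\rangle^2\le2L$.

With high probability the true vector $\boldsymbol X$ qualifies. If $\boldsymbol x$ also qualifies, then $D_l=W_l(\boldsymbol X)-W_l(\boldsymbol x)$ satisfies $\sum_l\langle D_l\rangle^2\le8L$. Hence $\langle D_l\rangle\le4$ for at least $L/2$ chips.

Put $\delta=1/32$. Take a set $I$ of at least $\delta K_1$ wide symbols and a set $J$ of $\lceil L/4\rceil$ chips. The number of edges between them is a sum of independent hypergeometric variables, with mean at least $(4-o(1))\delta\lambda|J|$. By Chernoff's bound it is below $\delta\lambda|J|$ with probability at most $e^{-c\lambda L}$, for a constant $c>0$. There are at most $2^{K_1+L}$ pairs $(I,J)$. So with high probability, for every such $I$, fewer than $L/4$ chips have fewer than $n=\lceil\delta\lambda\rceil$ neighbors in $I$.

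Fix such a graph, the vector $\boldsymbol X$, and a vector $\boldsymbol x$ differing from it on such a set $I$. The $D_l$ are independent over the choice of the signs $S$. For a chip with at least $n$ neighbors in $I$, condition on all but $n$ of the corresponding signs. Then $D_l/a$ is a constant plus a variable converging in law to $\mathcal N(0,4\delta)$. Modulo one this limit has a bounded density. Hence $\mathsf P(\langle D_l\rangle\le4)\le p$ for large $\lambda$, where $p=O(1/a)$ does not depend on $\beta$.

At least $L/4$ such chips must have $\langle D_l\rangle\le4$ for $\boldsymbol x$ to qualify together with $\boldsymbol X$. The union bound over $\boldsymbol x$ and over sets of chips is $2^{K_1+L}p^{L/4}$, which tends to zero when $a$ is large. Thus a wide symbol has MMSE at most $4\delta+o(1)=1/8+o(1)$ given $\boldsymbol Y$.

For every $t$, the BP and MAP posterior means of a wide symbol therefore differ by at least $3/8-o(1)$ in mean square. This contradicts Theorem 4 of [4]. The overall MMSE is at most $1-3.5/\beta+o(1)$, which contradicts Theorem 1 of [4]. ∎

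*Remark:* This example has a large load, and we do not decide whether BP and MAP agree at small loads when degrees are bounded. The scalar-channel formula fails at small loads too. Take standard Gaussian inputs, for which (3) has a unique solution at every load. Take $S=\pm1$, $A=a$ and any $\beta<1$, and give each symbol degree $1$ or $\lambda$ with equal probability.

With limiting probability $(1-e^{-\beta/2})/2$, a symbol has degree one and shares its chip with another symbol of degree one. Only a signed sum of the two is then observed, so its MMSE is at least $1/2$ for every $a$. Yet (3) gives $\eta\ge1-\beta$, and the predicted MMSE $1/(1+\eta a^2)$ tends to zero as $a\to\infty$.

## References

[1] T. Tanaka, "A statistical-mechanics approach to large-system analysis of CDMA multiuser detectors," *IEEE Trans. Inform. Theory*, vol. 48, 2002.

[2] D. Guo and S. Verdú, "Randomly spread CDMA: Asymptotics via statistical physics," *IEEE Trans. Inform. Theory*, vol. 51, 2005.

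[3] A. Montanari and D. Tse, "Analysis of belief propagation for non-linear problems: The example of CDMA (or: How to prove Tanaka's formula)," in *Proc. IEEE Information Theory Workshop*, 2006. arXiv:cs/0602028.

[4] C.-C. Wang and D. Guo, "Belief propagation is asymptotically equivalent to MAP estimation for sparse linear systems," in *Proc. 44th Allerton Conf.*, 2006.

[5] D. Guo and C.-C. Wang, "Random sparse linear systems observed via arbitrary channels: A decoupling principle," in *Proc. IEEE Int. Symp. Inform. Theory*, 2007.

[6] D. Guo and C.-C. Wang, "Multiuser detection of sparsely spread CDMA," *IEEE J. Sel. Areas Commun.*, vol. 26, 2008.

[7] S. Rangan, "Estimation with random linear mixing, belief propagation and compressed sensing," arXiv:1001.2228, 2010.

[8] K. Takeuchi, T. Tanaka, and T. Kawabata, "Performance improvement of iterative multiuser detection for large sparsely-spread CDMA systems by spatial coupling," arXiv:1206.5919, 2012.

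[9] G. Reeves and H. D. Pfister, "The replica-symmetric prediction for compressed sensing with Gaussian matrices is exact," in *Proc. IEEE Int. Symp. Inform. Theory*, 2016.

[10] J. Barbier, M. Dia, N. Macris, and F. Krzakala, "The mutual information in random linear estimation," in *Proc. 54th Allerton Conf.*, 2016. arXiv:1607.02335.

[11] A. R. Barron, "Entropy and the central limit theorem," *Ann. Probab.*, vol. 14, 1986.

[12] R. Shimizu, "On Fisher's amount of information for location family," in *Statistical Distributions in Scientific Work*, vol. 3. Reidel, 1975.

[13] C. Ley and Y. Swan, "Stein's density approach and information inequalities," *Electron. Commun. Probab.*, vol. 18, no. 7, 2013.

[14] F. R. Kschischang, B. J. Frey, and H.-A. Loeliger, "Factor graphs and the sum-product algorithm," *IEEE Trans. Inform. Theory*, vol. 47, 2001.

[15] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inform. Theory*, vol. 51, 2005.

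[16] D. Guo, Y. Wu, S. Shamai, and S. Verdú, "Estimation in Gaussian noise: Properties of the minimum mean-square error," *IEEE Trans. Inform. Theory*, vol. 57, 2011.
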